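\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\diff}{\mathrm{d}}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lem}[theorem]{Lemma}

\begin{document}
\title{The worst-case rate of EM for mixtures of Exponential densities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The EM algorithm is the usual way to fit a mixture of Exponential densities,
but its global guarantees for this model cover only two balanced components
with a known ratio of scales. We determine its worst-case statistical rate for
any number of components, with all weights and rates unknown and with no
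separation. Let $\alpha$ be the ratio of the largest to the smallest admissible
rate. From every start with positive weights and distinct rates, EM with a
boundary safeguard reaches Hellinger error $n^{-\min(1/2,1/\alpha)}$, up to
logarithms, in a number of iterations polynomial in $n$. The exponent cannot be
improved. Thus EM is nearly minimax exactly when $\alpha\le2$, although the
maximum likelihood estimator is nearly minimax for every $\alpha$. For
$\alpha>2$, unmodified EM also loses a power of $n$ from every fixed start.
Finally, replacing each observation by its minimum with an independent
Exponential variable makes EM nearly minimax in total variation and Wasserstein
distance for every $\alpha$.
\keywords{EM Algorithm \and Mixture models \and Minimax rates \and Local maxima}
\end{abstract}

\section{Introduction}\label{sec:intro}

Statistical theory for mixture models usually concerns the global maximizer of
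the likelihood. The estimate reported in practice is the output of the
Expectation-Maximization (EM) algorithm~\cite{dlr}, which may be a different
point. A basic question is how much accuracy is lost in this replacement.

Chandak and Dullerud~\cite{cd} studied this question for Exponential
components. For two equally weighted components whose scales have a known ratio
below about $11.49$, they obtained global convergence at the parametric rate.
They concluded that EM performs as well here as in Gaussian models, conjectured
near-minimax optimality for sub-Exponential mixtures, and listed minimax
optimality for non-Gaussian mixtures and for more than two components as open.

This paper answers the question for Exponential mixtures in which every
parameter is estimated. If the rates range over an interval with endpoint ratio
$\alpha$, then the error of EM, in the worst case over truths and starting
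points, is
\[
  n^{-\min(1/2,\,1/\alpha)+o(1)}.
\]
The exponent does not depend on the number of components. It is the minimax
exponent when $\alpha\le2$, and it tends to zero as $\alpha$ grows. We first
place this result in the literature on mixture models and on the EM algorithm.

\subsubsection{Mixture models}
The likelihood theory of Exponential mixtures goes back to Jewell~\cite{jewell}.
For univariate mixtures with $K$ components, Heinrich and Kahn~\cite{hk}
identified the minimax Wasserstein rate $n^{-1/(4K-2)}$, and Wu and
Yang~\cite{wy} attained it for Gaussians by an efficient moment method. Our
analysis uses Lindsay's gradient function~\cite{lindsay}. It also uses the
classical idea of counting sign changes of a difference of
mixtures~\cite{karlin,lr}.

The ratio $2$ is familiar from tests of homogeneity: beyond it, the Fisher
information for a vanishing mixing weight is infinite~\cite{lcm}. Numerical
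work has also shown that EM for Exponential mixtures is sensitive to its
starting and stopping rules~\cite{sma}. Neither observation gives a rate of
estimation for EM.

\subsubsection{EM algorithm}
The classical results give convergence to stationary points~\cite{wu83} and
local convergence~\cite{rw}, the latter made non-asymptotic in~\cite{bwy}.
Global convergence for two symmetric Gaussians was proved in~\cite{xhm,dtz},
and Wu and Zhou~\cite{wz} showed that EM is nearly minimax in that model. With
three or more components and fixed weights, the population likelihood can have
bad local maxima~\cite{jin}. Over-parameterized gradient EM converges globally
for well-separated Gaussians~\cite{zxfd}.

The closest work in technique is that of Balanov and Bendory~\cite{bb}. They
prove that population EM with free weights converges globally for univariate
Gaussian mixtures of any order. They count the zeros of the gradient function
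at a stationary point, and they rule out limits with merged means or vanishing
weights. They also show that empirical local maxima appear when the sample size
is small relative to a growing separation. Their convergence theorem has no
rate and does not cover finite samples. Our upper bound follows the same two
ideas in a quantitative form. The main new difficulty is that ratios of
Exponential densities can have infinite variance, and even infinite mean, so the
empirical gradient function need not be close to its population version. Our
lower bounds show that this difficulty changes the answer.

\subsection{Outline}
Section~\ref{sec:prelims} defines the model and the algorithm.
Section~\ref{sec:results} states the upper bound, two lower bounds and a
remedy. Section~\ref{sec:conclusion} lists the questions left open. The proofs
are in Appendix~\ref{app:main}, with supporting lemmas in
Appendix~\ref{app:technical}.

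\section{Preliminaries \& Problem Set-Up}\label{sec:prelims}

We write $\Pn\varphi=n^{-1}\sum_i\varphi(X_i)$ for a sample average. For
densities $p,q$ let $h(p,q)^2=\int(\sqrt p-\sqrt q)^2$ and
$\TV(p,q)=\frac12\int|p-q|$, so that $\TV\le h$. The $1$-Wasserstein distance
is $W_1$. Unless stated otherwise, the constants $c,C>0$, and those hidden in
$\lesssim$, $\gtrsim$ and $\asymp$, depend only on the quantities $K$ and
$\alpha$ defined below.

\subsection{Finite Mixture Models}
Let $f_\theta(x)=\theta e^{-\theta x}$, $x\ge0$, be the Exponential density
with rate $\theta$, that is, with scale $1/\theta$. For an interval $I$, let
$\G_K(I)$ be the set of probability measures on $I$ with at most $K$ atoms. A
mixing distribution $G=\sum_iw_i\delta_{\theta_i}$ has density and
log-likelihood
\[
  p_G=\sum_iw_if_{\theta_i},\qquad \ell_n(G)=\Pn\log p_G .
\]
Fix $K\ge2$ and $0<a<b$, and put $\alpha=b/a$. Uniformly over $\G_K([a,b])$,
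no estimator beats the rate $n^{-1/2}$ in $\TV$ or $h$, or the rate
$n^{-1/(4K-2)}$ in $W_1$ (Lemma~\ref{lem:minimax}). The maximum likelihood
estimator has Hellinger error $O(\sqrt{\log n/n})$ for every $\alpha$
(Lemma~\ref{lem:event}). These are the benchmarks for EM.

\subsection{The EM Algorithm}
Given the current iterate $G$, define
\[
  Z(\theta)=\Pn\frac{f_\theta}{p_G},\qquad D(\theta)=Z(\theta)-1,\qquad
  T(\theta)=\frac{\Pn[f_\theta/p_G]}{\Pn[Xf_\theta/p_G]} .
\]
Here $D$ is the gradient function. The E-step forms
\begin{equation}\label{eq:Q}
  Q(G'|G)=\sum_iw_iZ(\theta_i)
  \Big[\log w_i'+\log\theta_i'-\frac{\theta_i'}{T(\theta_i)}\Big],
\end{equation}
and the M-step returns the weights $w_iZ(\theta_i)$ and the rates
$T(\theta_i)$. We call this iteration \emph{plain EM}.

Plain EM may leave the parameter range. Projecting the rates back onto an
interval could make two of them equal, and equal rates never separate. We
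therefore let a rate move at most halfway to the boundary in one step. Put
$\Theta_n=[a_n,b_n]=[a-a/n,\,b+a/n]$. \emph{Safeguarded EM} is the iteration
$G\mapsto G^+$ given by
\begin{equation}\label{eq:em}
  w_i^+=w_iZ(\theta_i),\qquad
  \theta_i^+=\operatorname{median}\Big\{\frac{a_n+\theta_i}2,\;T(\theta_i),\;
  \frac{b_n+\theta_i}2\Big\}.
\end{equation}
A start $G_0$ is \emph{admissible} if it has $K$ positive weights and $K$
distinct rates in $\Theta_n$. Its closeness to degeneracy is measured by
\[
  \Lambda(G_0)=\sum_i\log\frac1{w_i}+\sum_{i<j}\log\frac b{|\theta_i-\theta_j|}.
\]
The iterates are denoted by $G_t$. Local maximizers of $\ell_n$ are taken over
weights in the closed simplex and rates in $\Theta_n^K$.

\section{Main Results}\label{sec:results}

We make one assumption on the data.

\begin{assumption}[DGP]\label{as:dgp}
The observations $X_1,\dots,X_n$ are i.i.d.\ with density $p^*=p_{G^*}$, where
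$G^*\in\G_K([a,b])$.
\end{assumption}

The true weights may be arbitrarily small and the true rates arbitrarily close.
There may be fewer than $K$ true components, and $G^*$ may depend on $n$. We
begin with two elementary properties of the update.

\begin{proposition}\label{prop:step}
Let $G\in\G_K(\Theta_n)$ have positive weights.
\begin{enumerate}
\item[(i)] $T(\theta)-\theta=W(\theta)D'(\theta)$, where
$W(\theta)=\theta/\Pn[Xf_\theta/p_G]$. Also
$T'(\theta)=\operatorname{Var}(Y)/(\E Y)^2$, where $Y$ is drawn from the sample
with probabilities proportional to $f_\theta(X_i)/p_G(X_i)$.
\item[(ii)] On the segment joining the parameters of $G$ and $G^+$, we have
$\ell_n\ge\ell_n(G)$.
\end{enumerate}
\end{proposition}

\subsection{Finite-Sample Convergence Analysis}
Define
\[
  \zeta_n=n^{-\min(1/2,\,1/\alpha)}(\log n)^{2K+5}.
\]

\begin{theorem}[Global rate of EM]\label{thm:upper}
There are constants $A,C,n_0$, depending only on $K$ and $\alpha$, with the
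following property. If Assumption~\ref{as:dgp} holds and $n\ge n_0$, then both
statements below hold with probability at least $1-C/\log n$.
\begin{enumerate}
\item[(i)] Simultaneously for all admissible starts $G_0$, safeguarded EM
satisfies
\[
  h(p_{G_t},p^*)\le2\zeta_n\qquad\text{for all }t\ge n^A\big(1+\Lambda(G_0)\big).
\]
\item[(ii)] Every local maximizer $G$ of $\ell_n$ satisfies
$h(p_G,p^*)\le2\zeta_n$.
\end{enumerate}
\end{theorem}

The same sample is used at every iteration, and the start may depend on it. For
$\alpha\le2$ the theorem gives the minimax rate up to logarithms, for every $K$.

The exponent $1/\alpha$ has a simple source. If $X\sim f_b$, then
$f_a(X)/f_b(X)$ has tail index $\alpha/(\alpha-1)$. For $\alpha>2$ its sample
average fluctuates by $n^{-1/\alpha}$, and the fluctuation is caused by the few
largest observations. A fitted component of rate $a$ and small weight responds
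to these observations and ignores any smaller misfit in the bulk of the data.
Theorem~\ref{thm:upper} says that no larger misfit can persist.

The loss concerns uniformity over $G^*$. For a fixed, regular truth it
disappears.

\begin{cor}[Fixed truth]\label{cor:fixed}
Let $G^*$ be fixed, with exactly $K$ atoms, all in $(a,b)$. With probability
tending to one, safeguarded EM converges from every admissible start to the
global maximizer of $\ell_n$. Its limiting weights and rates have error
$O_P(n^{-1/2})$.
\end{cor}

This covers data from the model of~\cite{cd} with any ratio of scales, provided
that EM estimates both rates and the weight.

\subsection{Lower Bounds}
The exponent in Theorem~\ref{thm:upper} is exact. For $\alpha\le2$ this follows
from the minimax bound. For $\alpha>2$ it follows from the next result.

\begin{theorem}[Sharpness]\label{thm:lower}
Let $\alpha>2$ and $1/\alpha<\kappa<1/2$. There are $c=c(K,\alpha,\kappa)>0$
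and $G_n^*\in\G_K([a,b])$ such that, for all large $n$, the following holds
with probability at least $c$. Some local maximizer $G$ of $\ell_n$ satisfies
\[
  \TV(p_G,p_{G_n^*})\ge c\,n^{-\kappa}.
\]
Moreover, there is an admissible start with $\Lambda(G_0)=O(\log n)$ from which
every iterate of safeguarded EM satisfies the same inequality.
\end{theorem}

The true rates in this construction all lie near $b$. The loss comes from
allowing the algorithm to search a wide range. The start is unfavorable: it
depends on the data and has one very small weight. The next theorem shows that
ordinary starts also fail beyond $\alpha=2$, and that the safeguard is not the
cause.

\begin{theorem}[Every fixed start is suboptimal]\label{thm:fixedstart}
Let $\alpha>2$. There are $c_0,c>0$, depending only on $\alpha$, such that the
following holds for
\[
  G_n^*=(1-c_0n^{-1/2})\,\delta_b+c_0n^{-1/2}\,\delta_a .
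\]
Fix any start with finitely many components, positive weights and rates in
$(0,\infty)$. For all large $n$, with probability at least $1/3$, all the rates
of plain EM converge to $1/\bar X$, where $\bar X$ is the sample mean, and
\[
  \lim_{t\to\infty}h(p_{G_t},p_{G_n^*})\ge c\,n^{-\alpha/(4\alpha-4)} .
\]
\end{theorem}

The exponent $\alpha/(4\alpha-4)$ is below $1/2$ exactly when $\alpha>2$. The
mechanism differs from that of Theorem~\ref{thm:lower}. Here a rare component
with a long tail dominates a polynomial number of the largest observations, but
it changes the sample variance by less than the sampling noise. The fitted
components merge in the bulk and never find it.

\subsection{Restoring the Minimax Rate}
The minimum of independent Exponential variables is Exponential, and the rates
add. Draw $E_1,\dots,E_n$ independently from $f_b$ and set $Y_i=\min(X_i,E_i)$.
The $Y_i$ follow a mixture with the same weights and with rates in $[a+b,2b]$.
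This interval has endpoint ratio $2\alpha/(\alpha+1)<2$.

\begin{cor}[Near-minimax estimation for every $\alpha$]\label{cor:clock}
Suppose Assumption~\ref{as:dgp} holds. Run safeguarded EM on $Y_1,\dots,Y_n$
for the interval $[a+b,2b]$, and obtain $\tilde G_t$ by subtracting $b$ from
the fitted rates. There are $A,C,n_0$, depending only on $K$ and $\alpha$, such
that for $n\ge n_0$, with probability at least $1-C/\log n$,
\[
  \TV(p_{\tilde G_t},p^*)+W_1(\tilde G_t,G^*)^{2K-1}
  \le C\,\frac{(\log n)^{2K+5}}{\sqrt n}
\]
for all admissible starts and all $t\ge n^A(1+\Lambda(G_0))$.
\end{cor}

Both rates are minimax up to logarithms. By Theorem~\ref{thm:lower}, the total
variation bound is false for the untransformed data when $\alpha>2$.

\section{Conclusion \& Future Work}\label{sec:conclusion}
EM for Exponential mixtures is uniformly consistent in polynomial time, for any
number of components and without separation. Its worst-case exponent is
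$\min(1/2,1/\alpha)$, so it matches maximum likelihood only when the admissible
scales are within a factor of two. Several questions remain.
\begin{itemize}
\item \textbf{Fixed starts}: For $\alpha>2$, Theorem~\ref{thm:fixedstart} gives
only a lower bound. We do not know the exact rate from a fixed start.
\item \textbf{Number of iterations}: The exponent $A$ from our proof is large,
and we have not tried to optimize it or the power of $\log n$.
\item \textbf{Hellinger loss}: Corollary~\ref{cor:clock} does not give the
minimax Hellinger rate for the original density. It would be useful to have an
equally simple change to EM that does.
\item \textbf{Other families}: Gamma mixtures and Gaussian scale mixtures also
have heavy-tailed likelihood ratios. We expect a similar transition there, but
have not proved it.
\end{itemize}

\appendix
\section{Proofs of main results}\label{app:main}

The model and the algorithm are scale equivariant, so we take $b=1$ and
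$a=1/\alpha$. Then $\Theta_n\subset[a/2,2]$ has length at most $1$. We always
assume that $n$ is large enough. Note that $a\le p^*(0)\le1$ and
\begin{equation}\label{eq:pstar}
  e^{-l}\le p^*(x+l)/p^*(x)\le e^{-al}\qquad(x,l\ge0).
\end{equation}

Divided differences in $\theta$ are written $\varphi[y_1,\dots,y_j]$, with
repeated nodes allowed. Those of $\theta\mapsto f_\theta(x)$ are written
$f[y_1,\dots,y_j]$ and are functions of $x$. We use the bound
$|\varphi[y_1,\dots,y_j]|\le\sup|\varphi^{(j-1)}|/(j-1)!$ and Newton's formula
for $y=(y_1,\dots,y_r)$:
\begin{equation}\label{eq:newton}
  \varphi(\theta)=\sum_{j=1}^r\varphi[y_1,\dots,y_j]\prod_{l<j}(\theta-y_l)
  +\varphi[y,\theta]\prod_{l\le r}(\theta-y_l).
\end{equation}

Let $E_y$ be the space of solutions of $\prod_l(\partial_x+y_l)u=0$. It has the
basis $f[y_1,\dots,y_j]$, $j\le r$. Let $\cE$ be the union of the spaces $E_y$
over $y\in\Theta_n^r$ and $r\le2K$. For integers $j\ge0$ put
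$\|u\|_j=\sup_{[j,j+1]}|u|$. Let $J$ be the first integer with
$p^*(J)\le(\log n)^2/n$. By~\eqref{eq:pstar}, $J\lesssim\log n$ and
$p^*(J)\asymp(\log n)^2/n$. Finally, for an iterate $G$ write
\[
  q=p_G,\quad R=p^*-q,\quad \Delta(G)=\ell_n(G^*)-\ell_n(G),\quad
  g^2=\ell_n(G^+)-\ell_n(G),
\]
with $g\ge0$.

\subsection*{Proof of Proposition~\ref{prop:step}}
Since $\partial_\theta f_\theta=(1/\theta-x)f_\theta$, we have
$D'=Z/\theta-\Pn[Xf_\theta/q]$, which gives the first identity. The second
follows from $T=1/\E Y$ and $\partial_\theta\E Y=-\operatorname{Var}Y$.

By Jensen's inequality,
\begin{equation}\label{eq:jensen}
  \ell_n(G')-\ell_n(G)\ge Q(G'|G)-Q(G|G).
\end{equation}
The function~\eqref{eq:Q} is concave in $(w',\theta')$. The weights $w^+$
maximize it, and each $\theta_i^+$ lies between $\theta_i$ and the maximizer
$T(\theta_i)$. Hence $Q(\cdot|G)\ge Q(G|G)$ at $G^+$, and by concavity on the
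whole segment. \qed

\subsection*{Proof of Theorem~\ref{thm:upper}}
We work on the event $\Omega_n$ of Lemma~\ref{lem:event}, and $N=n^{C}$ is the
number from Lemma~\ref{lem:poly}. The rest of the argument is deterministic and
has five steps. Only the first affects the statistical rate. In the others we
can afford to lose powers of $N$.

\subsubsection{1. Testing the residual:}
For $G\in\G_K(\Theta_n)$ define the linear functional
$\cD(u)=\Pn[u/q]-\int_0^\infty u$. It satisfies $\cD(q)=0$ and
$\cD(f[y_1,\dots,y_j])=D[y_1,\dots,y_j]$. We claim that
$\Delta(G)\ge\zeta_n^2$ implies
\begin{equation}\label{eq:test}
  \|R\|_0\ge\frac1{\sqrt n},\qquad
  \cD(u)\ge\frac{\|u\|_0}{\sqrt n}-2\,\Pn\frac{(uR)_-}{qp^*}
  \quad\text{for all }u\in\cE,
\end{equation}
where $z_-=\max(-z,0)$. The starting point is the identity
\begin{equation}\label{eq:split}
  \cD(u)=\Pn\frac{|uR|}{qp^*}-2\,\Pn\frac{(uR)_-}{qp^*}
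  +\Big(\Pn\frac u{p^*}-\int_0^\infty u\Big).
\end{equation}

Let $j_1$ be the first $j\le J$ with $\|R\|_j\ge p^*(j)/6$, or $j_1=J$ if there
is none. Then $|R|\le p^*/2$ on $[0,j_1)$. By continuity, and since $q(0)\le2$,
we have $q(j)\lesssim p^*(j)$ for all $j\le j_1$. Define
\[
  \rho_j=\frac{\|R\|_j}{\sqrt{p^*(j)}},\quad\rho=\max_{j\le j_1}\rho_j,\qquad
  s_j=\frac{\|u\|_j}{\sqrt{p^*(j)}},\quad s=\max_{j\le J}s_j .
\]
Let $\Gamma=(\log n)^{2K}n^{\max(1/2-a,\,0)}$, so that
$\zeta_n=\Gamma(\log n)^5/\sqrt n$.

For $j\le k\le J$ put $z=p^*(k)/p^*(j)\in[1/n,1]$. By~\eqref{eq:pstar},
$e^{-a(k-j)}\le z^a$. Lemma~\ref{lem:exp}(a) then gives
$s_k\lesssim(\log n)^{2K-1}z^{a-1/2}s_j$. The same applies to $R\in\cE$. Hence
\begin{equation}\label{eq:growth}
  s_k\le\Gamma s_j,\qquad\rho_k\le\Gamma\rho_j\qquad(j\le k\le J).
\end{equation}

\emph{Noise.} On a block $[j,j+1)$ with $j<J$, the function $u/p^*$ and its
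derivative are $O(\|u\|_j/p^*(j))$. Integrating by parts and using (E2) of
Lemma~\ref{lem:event},
\begin{equation}\label{eq:block}
  \Big|\Pn\Big[\frac u{p^*}\mathbf 1_{[j,j+1)}\Big]-\int_j^{j+1}u\Big|
  \lesssim s_j\sqrt{\frac{\log n}n}.
\end{equation}
For $x\ge J$ we have $|u(x)|\lesssim\|u\|_Je^{-a(x-J)/4}$, and
$\|u\|_J\le s\log n/\sqrt n$. Using (E3) for this tail, the last term
of~\eqref{eq:split} is $O(s(\log n)^2/\sqrt n)$.

\emph{Signal.} For $j\le j_1$, Lemma~\ref{lem:exp}(b) gives a subinterval of
$[j,j+1]$ of length $c$ on which $|uR|\gtrsim\|u\|_j\|R\|_j$. By (E2), its
empirical mass is $\gtrsim p^*(j)$. So the first term of~\eqref{eq:split} is
$\gtrsim s_j\rho_j$. Take $j$ to be the smaller of an index attaining $\rho$
and an index attaining $s$. Then $j\le j_1$, one factor is maximal,
and~\eqref{eq:growth} bounds the other. Therefore
\begin{equation}\label{eq:signal}
  \Pn\frac{|uR|}{qp^*}\gtrsim\frac{s\rho}\Gamma .
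\end{equation}

\emph{Likelihood deficit.} We bound $\Delta(G)=\Pn\log(p^*/q)$ in terms of
$\rho$. On $[0,j_1)$ we have $\log(p^*/q)\le R/p^*+(R/p^*)^2$. By (E2), the
square contributes $O(\rho^2\log n)$. By~\eqref{eq:block} with $u=R$, the
linear term contributes at most $\int_0^{j_1}R+C\rho(\log n)^2/\sqrt n$, and
\[
  \int_0^{j_1}R=-\int_{j_1}^\infty R\le\int_{j_1}^\infty q\lesssim p^*(j_1).
\]
The observations in $[j_1,\infty)$ have empirical mass $O(p^*(j_1))$. By (E1),
$\log(p^*/q)\lesssim\log n$ at each of them. The definition of $j_1$ gives
$p^*(j_1)\le36\rho^2+(\log n)^2/n$. Altogether,
\[
  \Delta(G)\lesssim(\log n)^3(\rho^2+1/n).
\]
Thus $\Delta(G)\ge\zeta_n^2$ forces $\rho\ge\Gamma(\log n)^3/\sqrt n$. The
signal~\eqref{eq:signal} then exceeds the noise by at least
$s/\sqrt n\ge\|u\|_0/\sqrt n$. Also
$\|R\|_0\ge\sqrt a\,\rho/\Gamma\ge n^{-1/2}$. This proves~\eqref{eq:test}.

\subsubsection{2. The gradient function at a slow step:}
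Put $\lambda=N^{-2}$ and $M=N^{8K+8}$. Write $G\in\G_K(\Theta_n)$ with distinct
atoms and positive weights. Suppose that $\Delta(G)\ge\zeta_n^2$ and
$g\le1/M$. We claim that, on $\Theta_n$,
\begin{equation}\label{eq:shape}
  D=H+\omega B,\qquad\omega(\theta)=\prod_{z\in S}(\theta-z)^2,\qquad
  \|H\|_{C^2}\le N^{4K+6}g .
\end{equation}
Here $S\subset[a,1]$ is a set of atoms of $G$ at mutual distances at least
$\lambda$, with $1\le|S|\le K-1$. The function $B$ satisfies $B\ge1/N$, and $B$
and its first three derivatives are bounded by $N$.

Choose $S$ maximal among the sets of atoms with weights at least $\lambda$ and
mutual distances at least $\lambda$. It is not empty. Let $y_1\le\dots\le y_r$
list each point of $S$ twice if it lies in $[a,1]$, and once otherwise. For now
let $\omega=\pm\prod_l(\theta-y_l)$, with the sign that makes $\omega\ge0$ on
$[a,1]$. Every atom has weight below $\lambda$ or lies within $\lambda$ of $S$,
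so
\begin{equation}\label{eq:small}
  w_i|\omega(\theta_i)|\le\lambda\qquad\text{for all }i.
\end{equation}

Newton's formula gives $D=H+\omega B$, where $H$ is the interpolating
polynomial and $B(\theta)=\pm D[y,\theta]$. By Lemma~\ref{lem:poly}(b), the
values of $D$ at the nodes, and of $D'$ at the double nodes, are at most $N^5g$
in absolute value. Each further order of divided differences costs a factor of
at most $2/\lambda$. So both $\eta=\max_j|D[y_1,\dots,y_j]|$ and $\|H\|_{C^2}$
are at most $N^{4K+6}g\le N^{-4K-2}$.

\emph{We have $r<2K$.} The nonzero function $R$ has at most $2K-1$ real zeros.
If $r=2K$, Lemma~\ref{lem:exp}(d) gives $u=\sum_jc_jf[y_1,\dots,y_j]$ with
$\sum_j|c_j|=1$ and $uR\ge0$. Then $\cD(u)\le\eta$. But~\eqref{eq:test} and
Lemma~\ref{lem:exp}(c) give $\cD(u)\gtrsim n^{-1/2}$, a contradiction. The
upper bounds on $B$ and its derivatives now follow from
Lemma~\ref{lem:poly}(a).

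\emph{The function $B$ stays away from zero.} Apply~\eqref{eq:newton} to
$\theta\mapsto f_\theta$ and integrate against $G$. By~\eqref{eq:small}, this
gives $q^\circ\in E_y$ with $\sup_{x\ge0}|q-q^\circ|\lesssim\lambda$. Let
$R^\circ=p^*-q^\circ$. Then
\[
  \prod_{l\le r}(\partial_x+y_l)R^\circ
  =\pm\int\omega(\theta)f_\theta\,\diff G^*(\theta).
\]
Since $\omega\ge0$ on the support of $G^*$, the right side either has no zeros
or vanishes identically. In the first case Rolle's theorem shows that $R^\circ$
has at most $r$ zeros. In the second, $R^\circ\in E_y$, so it has at most $r-1$
zeros or vanishes identically.

Fix $\theta\in\Theta_n$. Lemma~\ref{lem:exp}(d) gives $u\in E_{(y,\theta)}$
with $uR^\circ\ge0$ and with coefficients whose absolute values sum to $1$.
Then $(uR)_-\le|u||q-q^\circ|\lesssim\lambda$. By~\eqref{eq:test} and
Lemma~\ref{lem:poly}(a),
\[
  \eta+|B(\theta)|\ge\cD(u)\ge cn^{-1/2}-CN\lambda .
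\]
Hence $|B|\ge1/N$ on $\Theta_n$, and $B$ has constant sign.

\emph{The sign is positive.} Taking $u=R$ in~\eqref{eq:test} gives
$\int D\,\diff G^*=\cD(R)\ge1/n$. Since $\sup|H|<1/n$, we get
$\int\omega B\,\diff G^*>0$. So $B>0$.

\emph{There are no simple nodes.} Suppose $S$ has a point above $1$, and let
$z$ be the smallest one. Then $\omega>0$ on $(1,z)$, so
$\omega'(z)\le-\lambda^{2K}$ and
\[
  D'(z)=H'(z)+\omega'(z)B(z)\le-\tfrac12N^{-4K-1}.
\]
Since $D'(z)<0$, Lemma~\ref{lem:poly}(b) applies and gives $|D'(z)|\le N^5g$, a
contradiction. The argument below $a$ is symmetric. Thus every node is double,
$|S|=r/2\le K-1$, and~\eqref{eq:shape} holds.

\subsubsection{3. Escape from degeneracy:}
For $G$ with $K$ distinct rates and positive weights, define
\[
  \Psi(G)=\sum_i\log w_i+M^{-10}\sum_{i<j}\log|\theta_i-\theta_j|\le0 .
\]
We have $Z\ge1/N$, and the median in~\eqref{eq:em} increases in $\theta_i$ with
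slope at least $1/N$. So a step multiplies each weight and each gap by at least
$1/N$. In particular $G^+$ is again admissible, and
\begin{equation}\label{eq:loss}
  \Psi(G^+)\ge\Psi(G)-M .
\end{equation}
We claim that
\begin{equation}\label{eq:escape}
  \Delta(G)\ge\zeta_n^2\ \text{ and }\ g\le M^{-14}
  \quad\Longrightarrow\quad\Psi(G^+)\ge\Psi(G)+M^{-12}.
\end{equation}

Under these conditions~\eqref{eq:shape} holds with $\|H\|_{C^2}\le M^{-13}$.
Let $d(\theta)$ be the distance from $\theta$ to $S$. The separation of $S$
gives $\omega B\ge d^2/M$, so
\begin{equation}\label{eq:Z}
  Z(\theta)\ge1+d(\theta)^2/M-M^{-13}.
\end{equation}
No $\log w_i$ therefore decreases by more than $2M^{-13}$.

Suppose first that some atom has $d(\theta_i)\ge M^{-4}$. By~\eqref{eq:Z}, its
log-weight increases by at least $M^{-9}/2$. The change in $\Psi$ is at least
\[
  \tfrac12M^{-9}-2KM^{-13}-K^2M^{-10}\log N\ge M^{-12}.
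\]

Suppose instead that all atoms are within $M^{-4}$ of $S$. By
Proposition~\ref{prop:step}, $T-\theta=\psi+WH'$ with $\psi=W\cdot(\omega B)'$.
We have $|\psi'|,|\psi''|\le M$, while $WH'$ and its derivative are at most
$2M^{-12}$ in absolute value. At each $z\in S$,
\[
  \psi(z)=0,\qquad\psi'(z)=W(z)\omega''(z)B(z)\ge2\lambda^{2K}N^{-2}\ge2/M .
\]
Hence, within $M^{-4}$ of $S$,
\[
  |T(\theta)-\theta|\le2M^{-3},\qquad T'(\theta)\ge1+1/M .
\]
The set $S$ is at distance at least $a/n$ from the ends of $\Theta_n$, so the
safeguard is inactive. The gap between atoms near different points of $S$ is at
least $1/(2M)$, so it is multiplied by at least $1-8M^{-2}$. The gap between
atoms near the same point is multiplied by at least $1+1/M$. There is a pair of
the second kind because $|S|\le K-1$. The change in $\Psi$ is thus at least
$M^{-11}/3-2KM^{-13}\ge M^{-12}$. This proves~\eqref{eq:escape}.

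\subsubsection{4. Counting iterations:}
The sequence $\Delta(G_t)$ is nonincreasing and $\Delta(G_0)\le M$. Suppose
$\Delta(G_t)\ge\zeta_n^2$. At most $M^{29}$ of the first $t$ steps have
$g>M^{-14}$. Apply~\eqref{eq:loss} to those steps and~\eqref{eq:escape} to the
others. Since $\Psi(G_0)\ge-\Lambda(G_0)$ and $\Psi(G_t)\le0$,
\[
  t\le M^{29}+M^{12}\big(\Lambda(G_0)+M^{30}\big).
\]
The number $M$ is a fixed power of $n$. So, for a suitable $A$, every
$t\ge n^A(1+\Lambda(G_0))$ has $\Delta(G_t)<\zeta_n^2$. Then (E4) gives
$h(p_{G_t},p^*)\le2\zeta_n$, which is part (i).

\subsubsection{5. Local maximizers:}
Let $G$ be the mixing distribution of a local maximizer. The first-order
conditions and $\int D\,\diff G=0$ give $D=0$ at every atom. They also give
$D'=0$ there, except at an end of $\Theta_n$, where $D'$ may point outward.
Thus $G^+=G$ and $g=0$.

Suppose $\Delta(G)\ge\zeta_n^2$. By~\eqref{eq:shape}, $D=\omega B$. So $G$ is
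supported on $S$, $D>0$ off $S$, and $D''>0$ on $S$. Since $|S|<K$, either some
component has weight zero, or two components of positive weight share a rate
$z\in S$. In the first case, move the empty component slightly so that it is
off $S$, and give it a small weight. This increases $\ell_n$. In the second
case, if the weights are $w,w'$, move the rates to $z+w'\tau$ and $z-w\tau$.
The likelihood changes by
\[
  \tfrac12ww'(w+w')D''(z)\tau^2+O(\tau^3),
\]
which is positive for small $\tau\neq0$. Both cases contradict local
maximality. Hence $\Delta(G)<\zeta_n^2$, and (E4) gives part (ii). \qed

\subsection*{Proof of Corollary~\ref{cor:fixed}}
Label the components by increasing rate; EM preserves this order. Near the true
parameter, the first three derivatives of $\log p_G(x)$ are bounded by a
polynomial in $x$. The Fisher information is nonsingular, since the functions
$e^{-\theta_i^*x}$ and $xe^{-\theta_i^*x}$ are linearly independent. So there is
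a fixed closed ball around the true parameter on which $\ell_n$ is strongly
concave with probability tending to one.

By Theorem~\ref{thm:upper}, identifiability and compactness, the interior of
this ball contains the global maximizer and all late iterates. Any limit point
of the iterates has $g=0$, so it is stationary by Lemma~\ref{lem:poly}(b). It
therefore equals the global maximizer. The rate follows from strong concavity,
because the score at the truth is $O_P(n^{-1/2})$. \qed

\subsection*{Proof of Theorem~\ref{thm:lower}}
Constants in this proof may depend on $\kappa$. We show that one component can
be held near the rate $a$ by a single large observation.

\subsubsection{1. The truth:}
Choose $\sigma<1$ and $a'$ with $a<a'<\kappa\sigma$. Fix a mixing distribution
$F$ with exactly $K-1$ atoms in $[\sigma,1)$, the smallest being $\sigma$. Its
density satisfies $p_0(x)\asymp e^{-\sigma x}$. Let
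\[
  \varepsilon=n^{-\kappa},\qquad G_n^*=(1-\varepsilon)F+\varepsilon\delta_1 .
\]
Then $p^*/p_0=1+O(\varepsilon)$ uniformly on $[0,\infty)$.

Parametrize the $(K-1)$-component mixtures $F_m$ near $F$ by the displacement
$m\in\mathbb R^{2K-3}$ of their weights and rates, and call their densities
$p_m$. Let $\mathcal B=\{|m|\le\varepsilon\log n\}$. The function $f_1-p_0$ and
the partial derivatives of $p_m$ at $0$ are linearly independent. A Taylor
expansion in $L^1$ therefore gives
\begin{equation}\label{eq:misfit}
  \TV(p_m,p^*)\gtrsim\varepsilon+|m|\qquad(m\in\mathcal B).
\end{equation}

Let $\hat m$ maximize $\ell_n(F_m)$ over $\mathcal B$. The variable
$n\Delta(F)$ has mean and variance $O(n\varepsilon^2)$, and $n\varepsilon^2$ is
a positive power of $n$. Together with (E4) and~\eqref{eq:misfit}, this shows
that, with probability tending to one,
\begin{equation}\label{eq:wall}
  n\ell_n(F_m)\le n\ell_n(F_{\hat m})-n\varepsilon^2
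  \qquad(m\in\partial\mathcal B).
\end{equation}

\subsubsection{2. One large observation:}
Let $x_n=(\log n)/\sigma$, and let $L',L>0$ be constants, to be chosen in this
order. Consider the event that exactly one observation exceeds $x_n-L'$, and
that it lies in $[x_n+L,x_n+L+1]$. Since $np^*(x_n+z)\asymp e^{-\sigma z}$, its
probability is bounded away from zero. Condition on it. The other observations
are then i.i.d.\ from $p^*$ restricted to $[0,x_n-L']$. Write $\sum'$ for a sum
over them.

For $\theta\in[a_n,a']$ let $\tau_\theta=e^{\theta x_n}/n\le n^{-1/2}$ and
\[
  V_m(\theta)=\tau_\theta{\sum}'\Big(\frac{f_\theta(X_i)}{p_m(X_i)}-1\Big).
\]
Because $e^{\theta x_n}\varepsilon\le n^{a'/\sigma-\kappa}\to0$, direct
integration gives $\E V_0(\theta)=-e^{\theta L'}+o(1)$, uniformly in $\theta$.
Substituting $z=x_n-x$, the variances of $V_0(\theta)$ and $V_0'(\theta)$, and
the mean of $\sum'(\tau_af_a(X_i)/p_0(X_i))^2$, are all at most
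\[
  C\int_{L'}^\infty(1+z)^2e^{-(\sigma-2a')z}\,\diff z .
\]
This tends to zero as $L'\to\infty$, since $2a'<\sigma$. On an interval $I$ we
have $\sup_I|\varphi|\le|I|^{-1}\int_I|\varphi|+\int_I|\varphi'|$. So we can
fix $L'$ such that, with conditional probability at least $1/2$,
\[
  -2e^{a'L'}\le V_0\le-2\ \text{ on }[a_n,a'],\qquad
  {\sum}'\big(\tau_af_a(X_i)/p_0(X_i)\big)^2\le1 .
\]
We work on this event and on~\eqref{eq:wall}. For $m\in\mathcal B$ we have
$p_m/p_0=1+O(\varepsilon(\log n)^2)$ at every observation. Hence $V_m=V_0+o(1)$
uniformly, and in particular $V_m\le-1$.

\subsubsection{3. The trap:}
Consider $G=(1-w)F_m+w\delta_\theta$ with $w=v\tau_\theta$. Then
\[
  \Phi(m,v,\theta):=n\ell_n(G)-n\ell_n(F_m)
  =\sum_{i=1}^n\log\Big(1-w+w\frac{f_\theta(X_i)}{p_m(X_i)}\Big).
\]
At the large observation, $\tau_\theta f_\theta/p_m\asymp e^{(\sigma-\theta)L}$.
For the others use $\log(1+z)\le z$, and $\log(1+z)\ge z-z^2$ for $z\ge-1/2$.
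With $C_1,C_2$ independent of $L$, this gives
\begin{align*}
  \Phi(m,v,\theta)&\le-v+\log\big(1+Cve^{(\sigma-\theta)L}\big)
  \le(\sigma-\theta)L+C_1-v/2,\\
  \Phi(\hat m,1,a)&\ge(\sigma-a)L-C_2 .
\end{align*}
Fix $L$ with $(a'-a)L>C_1+C_2$, and then $v_0>2(L+C_1+C_2)+1$. Let
\[
  \mathcal R=\{m\in\mathcal B,\ 0\le v\le v_0,\ a_n\le\theta\le a'\},
\]
and let $G_0$ be the point $(m,v,\theta)=(\hat m,1,a)$. It is admissible, with
$\Lambda(G_0)=O(\log n)$.

The boundary of $\mathcal R$ relative to the parameter space consists of the
faces $\theta=a'$, $v=v_0$ and $m\in\partial\mathcal B$. On each of them
$\ell_n<\ell_n(G_0)$, by the two bounds on $\Phi$ and by~\eqref{eq:wall}. So a
maximizer of $\ell_n$ over $\mathcal R$ is a local maximizer. By
Proposition~\ref{prop:step}(ii), EM started at $G_0$ never leaves $\mathcal R$.
Finally, by~\eqref{eq:misfit}, every $G\in\mathcal R$ has
\[
  \TV(p_G,p^*)\ge\TV(p_m,p^*)-v_0n^{-1/2}\gtrsim n^{-\kappa}.
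\]
\qed

\subsection*{Proof of Theorem~\ref{thm:fixedstart}}

\subsubsection{1. Population EM for a single Exponential:}
In this step $\Pn$ is replaced by expectation under $f_1$, and constants may
depend on the start. We show that all rates tend to $1$. Let $I_t$ be the
smallest interval containing the rates of $G_t$. For $t\ge1$ we have
$\sum_iw_i/\theta_i=1$, so $1\in I_t$.

For $\theta\in I_t$ let $Y$ have density $e^{-\chi}=f_\theta f_1/(qZ(\theta))$
and mean $\mu=1/T(\theta)$. The function $\chi''(x)=(\log q)''(x)$ is the
variance of the rates under weights proportional to $w_if_{\theta_i}(x)$. So
$\chi$ is convex. Integration by parts gives
\[
  \E\chi'(Y)=e^{-\chi(0)},\qquad\E[Y\chi'(Y)]=1,\qquad\E[Y^2\chi'(Y)]=2\mu .
\]
With $\tilde Y$ an independent copy of $Y$, it follows that
\begin{equation}\label{eq:cv}
  1-T'(\theta)=\frac{2\mu^2-\E Y^2}{\mu^2}
  =\frac{\E\big[Y\tilde Y(Y-\tilde Y)(\chi'(Y)-\chi'(\tilde Y))\big]}{2\mu^2}
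  \ge0 .
\end{equation}
Also $\operatorname{Cov}(Y,\chi'(Y))\ge0$ gives $\mu e^{-\chi(0)}\le1$. At
$\theta=\theta_i$ this reads
\begin{equation}\label{eq:weights}
  w_i^+\theta_i^+\ge w_i\theta_i/q(0).
\end{equation}

The intervals $I_t$, $t\ge1$, are nested. Indeed, suppose $T(\theta)<\theta$ at
the left end of $I_t$. By~\eqref{eq:cv} this holds on all of $I_t$, so $Z$
decreases there. Chebyshev's association inequality gives the contradiction
\[
  1=\sum_i\frac{w_iZ(\theta_i)}{T(\theta_i)}
  >\sum_i\frac{w_iZ(\theta_i)}{\theta_i}
  \ge\sum_iw_iZ(\theta_i)\sum_i\frac{w_i}{\theta_i}=1 .
\]
The right end is symmetric.

Thus $\mu$ is bounded above and below. At least half of the mass of $Y$ lies in
$[0,2\mu]$, where $f_\theta f_1/q$ is bounded. So $Z\lesssim1$, and the density
of $Y$ is bounded below on $[0,1]$. On that interval $\chi''\gtrsim v_t$, where
$v_t$ is the variance of $G_t$. By~\eqref{eq:cv},
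$|I_{t+1}|\le(1-cv_t)|I_t|$.

If $\sum_tv_t=\infty$, then $|I_t|\to0$. Otherwise, note that
$q(0)=\sum_iw_i\theta_i\le1+Cv_t$, because $\sum_iw_i/\theta_i=1$.
By~\eqref{eq:weights} the weights then stay bounded below. Hence
$|I_t|^2\lesssim v_t\to0$ in this case too.

\subsubsection{2. Contraction in the sample:}
Return to the sample from $G_n^*$, with $c_0\le1$. Suppose that $\theta$ and all
the rates of $G$ lie in $[1-\gamma,1+\gamma]$, with $\gamma\le a/8$ small. Let
$\varphi(x)=e^{-\theta x}q(0)/q(x)$, so that $\varphi(0)=1$ and
$|(\log\varphi)'|\le2\gamma$. By Proposition~\ref{prop:step}(i), whose proof
does not use $\Theta_n$,
\[
  T'(\theta)=\Upsilon_n(\varphi):=
  \frac{\Pn[\varphi]\,\Pn[X^2\varphi]}{(\Pn[X\varphi])^2}-1 .
\]
Let $\Upsilon$ be the same expression under $f_1$. Then $\Upsilon(1)=1$. Since
$\varphi$ is log-concave, the identity~\eqref{eq:cv} gives
$\Upsilon(\varphi)\le1$. Put
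\[
  \xi_n=\sqrt n\int_0^\infty(1+x)^2e^{ax/4}\,\big|\Pn(X>x)-e^{-x}\big|\,\diff x .
\]
Since $\E|\Pn(X>x)-e^{-x}|\le2n^{-1/2}e^{-ax/2}$, we have $\E\xi_n\le C$, with
$C$ depending only on $\alpha$.

For $k\le2$, integration by parts shows that $\Pn[X^k]$ differs from its value
under $f_1$ by $O(\xi_n/\sqrt n)$. Likewise $\Pn[X^k(\varphi-1)]$ differs from
its value under $f_1$ by $O(\gamma\xi_n/\sqrt n)$, and that value is
$O(\gamma)$. A Taylor expansion gives, uniformly in $\varphi$ and with
probability tending to one,
\[
  \Upsilon_n(\varphi)-\Upsilon(\varphi)
  \le\Upsilon_n(1)-1+C\gamma\xi_n/\sqrt n+C\xi_n^2/n .
\]

By the central limit theorem and the delta method, $\sqrt n(\Upsilon_n(1)-1)$
converges in law to a normal variable with mean $2c_0(\alpha-1)^2$ and variance
$4$. Choose $c_0$ and $\delta>0$ so small that this variable is below $-2\delta$
with probability at least $0.45$. Then choose $\gamma$ so small that
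$C\gamma\xi_n\le\delta/2$ with probability at least $0.95$. With probability at
least $0.4-o(1)$, we obtain
\begin{equation}\label{eq:contract}
  T'(\theta)\le1-\delta/\sqrt n\qquad\text{for all such $G$ and $\theta$.}
\end{equation}

\subsubsection{3. Collapse:}
By Step 1, there is a fixed $t_0\ge1$ at which all population rates are within
$\gamma/8$ of $1$. Near any parameter with positive weights and rates, the
functions averaged in an EM step, and their parameter derivatives, are
$O((1+x)^2)$. So the sample update converges locally uniformly in probability
to the population update. With probability tending to one, the sample rates at
time $t_0$ are therefore within $\gamma/4$ of $1$.

For $t\ge1$ the range of the sample rates contains $1/\bar X$. By induction
and~\eqref{eq:contract}, from time $t_0$ this range stays inside
$[1-\gamma,1+\gamma]$ and shrinks geometrically. All rates converge to
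$\hat\theta=1/\bar X$.

With probability tending to one, $|\hat\theta-1|\le1/\log n$. Let
$\varepsilon=c_0n^{-1/2}$ and $x_0=(\log(1/\varepsilon)+4)/(1-a)\le2\log n$.
The set $(x_0,\infty)$ has probability at least
$\varepsilon e^{-ax_0}=e^{4-x_0}$ under $p^*$, and at most $e^{2-x_0}$ under
$f_{\hat\theta}$. Hence
\[
  h(f_{\hat\theta},p^*)\ge(e^2-e)e^{-x_0/2}
  \gtrsim\varepsilon^{1/(2-2a)}\asymp n^{-\alpha/(4\alpha-4)}.
\]
\qed

\subsection*{Proof of Corollary~\ref{cor:clock}}
Choose $z_1,\dots,z_{2K}\in[a/2,2]$ containing the atoms of $\tilde G_t$ and
$G^*$. By~\eqref{eq:newton} there are numbers $c_j$ such that, for every smooth
$\varphi$,
\[
  \int\varphi\,\diff(\tilde G_t-G^*)=\sum_jc_j\,\varphi[z_1,\dots,z_j].
\]
For $\varphi(\theta)=f_{\theta+1}$, the left side is the error in the fitted
density of the $Y_i$. Theorem~\ref{thm:upper} and Lemma~\ref{lem:exp}(c) give
$\sum_j|c_j|\lesssim(\log n)^{2K+5}/\sqrt n$. Taking $\varphi(\theta)=f_\theta$
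bounds the total variation error by the same quantity. Taking
$\varphi(\theta)=\theta^k$ bounds the differences of the first $2K-1$ moments.

We finish with the moment comparison theorem of Wu and
Yang~\cite[Section 3]{wy}: if two distributions on $[-1,1]$ have at most $K$
atoms each, and their first $2K-1$ moments differ by at most $\delta$, then
their $W_1$ distance is $O(K\delta^{1/(2K-1)})$. It applies after rescaling.
\qed

\section{Additional technical results}\label{app:technical}
We keep the notation of Appendix~\ref{app:main}. The first lemma collects
standard properties of exponential polynomials.

\begin{lem}\label{lem:exp}
Let $u,v\in\cE$ and let $j,l\ge0$ be integers.
\begin{enumerate}
\item[(a)] $\|u'\|_j\lesssim\|u\|_j$ and
$\|u\|_{j+l}\lesssim(1+l)^{2K-1}e^{-a_nl}\|u\|_j$.
\item[(b)] On some subinterval of $[j,j+1]$ of length $c$, we have
$|uv|\gtrsim\|u\|_j\|v\|_j$.
\item[(c)] If $u=\sum_{i\le r}c_if[y_1,\dots,y_i]$ with $r\le2K$, then
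$\|u\|_0$, $\sup_{x\ge0}|u|$ and $\int_0^\infty|u|$ are each
$\asymp\sum_i|c_i|$. This holds for nodes in any fixed compact subset of
$(0,\infty)$.
\item[(d)] Let $\varphi$ be continuous on $\mathbb R$, and either identically
zero or with at most $r$ zeros. For every $y\in\Theta_n^{r+1}$ there is a
nonzero $u\in E_y$ with $u\varphi\ge0$.
\end{enumerate}
\end{lem}

\begin{proof}
The spaces $E_y$ are translation invariant, so take $j=0$. An element of $\cE$
depends continuously on $y\in[a/2,2]^{2K}$ and on its initial data
$(u(0),\dots,u^{(2K-1)}(0))$. By compactness, $\|u\|_0$ is comparable to the
norm of the initial data, and $\|u'\|_0\lesssim\|u\|_0$. Set $u_0=u$ and
$u_i=(\partial_x+y_i)u_{i-1}$. Then $u_{2K}=0$, $|u_i(0)|\lesssim\|u\|_0$ and
\[
  u_{i-1}(x)=u_{i-1}(0)e^{-y_ix}+\int_0^xe^{-y_i(x-z)}u_i(z)\,\diff z .
\]
Backward induction gives $|u(x)|\lesssim(1+x)^{2K-1}e^{-a_nx}\|u\|_0$, which
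proves (a).

A product of nonzero analytic functions is nonzero. So compactness gives
$\|uv\|_0\gtrsim\|u\|_0\|v\|_0$, and the derivative bound in (a) gives (b).
Part (c) follows from compactness and the linear independence of the basis.

By Rolle's theorem, a nonzero element of $E_{(y_1,\dots,y_{k+1})}$ has at most
$k$ real zeros, counted with multiplicity. If $\varphi$ changes sign at
$k\le r$ points, choose a nonzero element of this $(k+1)$-dimensional space
that vanishes at them. These zeros are simple and there are no others. So this
element or its negative proves (d). \qed
\end{proof}

The next lemma contains all the probability needed for
Theorem~\ref{thm:upper}. Its last part is a standard likelihood ratio
inequality in the style of~\cite{ws}. We write $P^*$ for the law of $X_1$.

\begin{lem}\label{lem:event}
Under Assumption~\ref{as:dgp}, the event $\Omega_n$ on which the following all
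hold has probability at least $1-C/\log n$.
\begin{enumerate}
\item[(E1)] $\max_iX_i\le2\alpha\log n$.
\item[(E2)] $|\Pn(I)-P^*(I)|\lesssim\sqrt{P^*(I)\log n/n}+\log n/n$ for every
interval $I$.
\item[(E3)] $\Pn\big[\mathbf 1\{X\ge J\}\,e^{-a(X-J)/4}/p^*(X)\big]\le\log n$.
\item[(E4)] $\Delta(G)\ge\frac12h(p_G,p^*)^2-C\log n/n$ for every
$G\in\G_K(\Theta_n)$.
\end{enumerate}
\end{lem}

\begin{proof}
A union bound shows that (E1) fails with probability at most $1/n$. For (E2),
apply Bernstein's inequality to the at most $(n+1)^2$ intervals whose endpoints
are quantiles of $P^*$ of orders $k/n$. Every other interval lies between two of
these whose probabilities differ by at most $2/n$. The average in (E3) has mean
$4/a$, so Markov's inequality applies.

For (E4), round the rates of $G$ down to multiples of $1/n$, and replace $w_i$
by $\lceil nw_i\rceil/\sum_j\lceil nw_j\rceil$. The result $G'$ takes at most
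$n^C$ values and satisfies $p_G\le(1+C/n)p_{G'}$. Therefore
$\ell_n(G)\le\ell_n(G')+C/n$ and $h(p_G,p_{G'})^2\lesssim1/n$. Write
$h'=h(p_{G'},p^*)$. The variable $\prod_i(p_{G'}/p^*)^{1/2}(X_i)$ has mean
$(1-h'^2/2)^n$, so
\[
  \mathbb P\big(\Delta(G')\le h'^2-z\big)\le e^{-nz/2}.
\]
Take $z=C\log n/n$, and use a union bound and the triangle inequality. \qed
\end{proof}

\begin{lem}\label{lem:poly}
There is $N=n^C\ge2n/a$ such that the following hold on $\Omega_n$ for every
$G\in\G_K(\Theta_n)$.
\begin{enumerate}
\item[(a)] $\Delta(G)\le N$, and $1/(qp^*)\le N$ at every observation. On
$\Theta_n$, the functions $Z$, $W$ and $T'$ are at least $1/N$. The functions
$Z$ and $W$ and their first $2K+2$ derivatives are bounded by $N$.
\item[(b)] Every atom satisfies $w_i|D(\theta_i)|\le N^3g$. It also satisfies
$w_i|D'(\theta_i)|\le N^3g$, except possibly when $\theta_i>1$ and
$D'(\theta_i)>0$, or when $\theta_i<a$ and $D'(\theta_i)<0$.
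\end{enumerate}
\end{lem}

\begin{proof}
By (E1), the values $f_\theta(X_i)$, $q(X_i)$ and $p^*(X_i)$ lie in
$[n^{-C},2]$, and the required $\theta$-derivatives of $f_\theta(X_i)$ are
bounded. By (E2), both $[0,1]$ and $[2,3]$ contain observations. The variable
$Y$ of Proposition~\ref{prop:step} gives each observation probability at least
$n^{-C}$, so its mean and variance are at least $n^{-C}$. These facts give (a).

For (b), use~\eqref{eq:jensen}. The weights contribute
\[
  \sum_iw_i\,(Z\log Z-Z+1)(\theta_i)\ge\frac1{2N}\sum_iw_iD(\theta_i)^2
\]
to the increase of $Q$. The function
$\theta\mapsto\log\theta-\theta/T(\theta_i)$ has second derivative at most
$-1/4$ on $\Theta_n$, and $\theta_i^+$ lies between $\theta_i$ and its
maximizer. So the $i$th rate contributes at least
$w_i(\theta_i^+-\theta_i)^2/(8N)$. Hence
\[
  w_i\big[D(\theta_i)^2+(\theta_i^+-\theta_i)^2\big]\le8Ng^2 .
\]
Outside the two exceptional cases, the safeguard allows a move of length
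$a/(2n)$ in the direction of $D'(\theta_i)$. Therefore
\[
  |\theta_i^+-\theta_i|\ge\min\Big\{W(\theta_i)|D'(\theta_i)|,\frac a{2n}\Big\}
  \ge\frac{|D'(\theta_i)|}{N^2},
\]
and (b) follows. \qed
\end{proof}

For completeness we give the usual two-point argument for the minimax
benchmarks; compare~\cite{hk,wy}.

\begin{lem}\label{lem:minimax}
For every density estimator there is $G^*\in\G_K([a,b])$ for which its total
variation error is at least $cn^{-1/2}$ with probability at least $1/4$. The
same holds for estimators of $G^*$, with $W_1$ error at least $cn^{-1/(4K-2)}$.
\end{lem}

\begin{proof}
For small $\tau>0$, give mass $2^{2-2K}\binom{2K-1}j$ to the point $a+j\tau$,
$0\le j\le2K-1$. The even and the odd values of $j$ define two elements of
$\G_K([a,1])$ at $W_1$ distance at least $\tau$. Their densities differ by a
nonzero constant times $\tau^{2K-1}f[a,a+\tau,\dots,a+(2K-1)\tau]$. By
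Lemma~\ref{lem:exp}(c), their total variation distance is $\asymp\tau^{2K-1}$.

The divided difference is $O((1+x)^{2K-1}e^{-ax})$, and both densities are
$\gtrsim e^{-3ax/2}$. So their $\chi^2$ divergence is $O(\tau^{4K-2})$. Take
$\tau^{4K-2}=c/n$ with $c$ small. The laws of the two samples are then within
$1/2$ in total variation, and Le Cam's method gives both claims. \qed
\end{proof}

\end{document}
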